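\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Almost Sure Stability of Invertible Switched Systems:\\ Graph Lifts of Polynomial Size in Fixed Dimension}
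\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The almost sure growth rate of a switched linear system, driven by a strongly connected stochastic graph, can be bounded by multiple Lyapunov functions on \emph{lifts} of the graph. Della Rossa and Jungers proved that step lifts, whose size grows exponentially with the number of steps, give asymptotically exact bounds. We construct much smaller lifts, carrying quadratic functions. For invertible matrices of fixed dimension $n$, they reach relative accuracy $\eps$ with $C\eps^{-O(n^2)}$ nodes. Here $C$ is polynomial in the logarithm of a condition number and in the inverse of the smallest stationary edge probability. The matrices need not be positive or irreducible, and no spectral gap is assumed. For rational data, the construction takes time polynomial in these parameters and in the input length. We give a system for which, with norms as Lyapunov functions, step and path lifts need $\exp(c\eps^{-2})$ edges and every covering lift needs $c\eps^{-(n-1)/2}$ nodes. We also prove that path lifts with quadratic norms are asymptotically exact, for singular matrices as well.
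\end{abstract}

\section{Introduction}
Many processes subject to random changes of regime are described by a switched linear system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma_t}x(t),\qquad t=0,1,2,\dots,
\end{equation}
where $A_1,\dots,A_M\in\R^{n\times n}$ and the signal $\sigma$ is read along a random walk on a finite labeled graph. The almost sure exponential growth rate of~\eqref{eq:sys} is the \emph{probabilistic spectral radius} $\rho_0$, the exponential of the top Lyapunov exponent~\cite{FK60}. Any upper bound on $\rho_0$ smaller than one thus proves almost sure stability.

No algorithm approximates $\rho_0$ for all matrices~\cite{TB97}. Numerical schemes exist for positive matrices~\cite{Pol10}, and under irreducibility and gap hypotheses~\cite{BD17}. Bounds obtained from Lyapunov functions or convex programs are studied in~\cite{Fang97,PJ13,SFR21}. The work closest to ours is that of Della Rossa and Jungers~\cite{DRJ22}, who brought the graph lifts of worst-case analysis~\cite{AJPR14,PEDJ16} to the stochastic setting. Their main theorem states that the bounds given by the \emph{$K$-step lift} converge to $\rho_0$. This lift has in general exponentially many edges in $K$, and the theorem does not say how large it must be for a given accuracy. For their second construction, the \emph{path lift}, they prove monotonicity of the bounds but not convergence. The size of lifts is an obstacle in worst-case analysis too, where adaptive lifting gives smaller graphs in experiments~\cite{NJ26}.

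Here we show that, in fixed dimension, the exponential growth can be avoided. The driving graph is always assumed strongly connected. We introduce the \emph{ellipsoid lift}, whose nodes store a rounded ellipsoid in place of a word, and we obtain the following results.
\begin{itemize}[leftmargin=*]
\item For arbitrary matrices, the ellipsoid lift reproduces the $K$-step bound used in the convergence proof of~\cite{DRJ22} with a number of nodes polynomial in $K$, up to an error $O(1/K)$ and a truncation of very small products (Theorem~\ref{thm:lift}).
\item For invertible matrices, it certifies a bound $\rho\le \ee^{\eps}\rho_0$ with $C_n(L/(w\eps))^{O(n^2)}$ quadratic functions, where $L$ is a logarithmic condition number and $w$ is the smallest stationary edge probability. For rational data it is built deterministically in time polynomial in the input length, $1/\eps$ and $1/w$. This is our main result, Theorem~\ref{thm:main}.
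\item Path lifts with quadratic norms are asymptotically exact (Proposition~\ref{prop:path}). However, if the Lyapunov functions are norms, step and path lifts may both require $\exp(c_n\eps^{-2})$ edges, and the exponent in Theorem~\ref{thm:main} cannot be lowered below $(n-1)/2$ (Theorem~\ref{thm:lower}).
\end{itemize}
We know of no earlier polynomial bound on the size of such certificates for general invertible matrices. The idea of rounding a state to a dominating state with almost the same future comes from deterministic counting of knapsack solutions~\cite{GKM10}, see also~\cite{SVV10}. There the states are totally ordered, whereas ellipsoids are not, and Lemma~\ref{lem:round} overcomes this difficulty. As an auxiliary tool we need an explicit horizon after which finite-time averages are close to $\log\rho_0$. This question is tied to the continuity of Lyapunov exponents, proved in~\cite{AEV23} for independent matrices and in~\cite{MV14} for planar Markov products, with pointwise moduli in~\cite{LV26,Bar26}. We prove the estimate we need directly, without optimizing it.

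Section~\ref{sec:prelim} fixes the notation and recalls a sampling lemma. Section~\ref{sec:radius} deals with Lyapunov multi-functions and the horizon estimate. The lifts are constructed in Section~\ref{sec:lifts}, and Section~\ref{sec:example} gives the lower bounds.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n\ge2$ and $d:=n(n+1)/2$. The symbols $C_n,c_n$ denote positive constants that depend only on $n$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. The space $\bS_n$ of real symmetric matrices has dimension $d$, and carries the inner product $\ip XY=\tr(XY)$ and the semidefinite order $\preceq$.

\subsection{Stochastic Graphs}
\begin{defn}[\cite{DRJ22}]
A \emph{stochastic graph} $\cG=(S,E,p)$ consists of a finite node set $S$, labeled edges $E\subset S\times S\times\{1,\dots,M\}$, and weights $p:E\to(0,1]$ which sum to one on the set $E_a$ of edges leaving $a$, for each $a\in S$.
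\end{defn}
\begin{assumption}
All stochastic graphs in the statements below are strongly connected.
\end{assumption}
Fix $\cA=\{A_1,\dots,A_M\}$. For $e=(a,b,i)$ we put $e^+:=b$ and $A_e:=A_i$. For a path $\gamma$, the matrix $A_\gamma$ is the product along $\gamma$, with later factors on the left. The random walk started at $a$ has expectation $\E_a$, visits the nodes $a_0=a,a_1,\dots$, and generates the products $A^t:=A_{\sigma_{t-1}}\cdots A_{\sigma_0}$. With $\xi$ the invariant distribution on $S$, let
\[
w:=\min\{\xi(a)p(e)\;\vert\;a\in S,\ e\in E_a\}.
\]
Then $p(e)\ge w$ and $|S|\le|E|\le1/w$. Let $\tau_a:=\min\{t\ge0\,\vert\,a_t=a\}$. The mean return time to $a$ is $1/\xi(a)$, so $p(e)(1+\E_{e^+}\tau_a)\le1/\xi(a)$ for $e\in E_a$. Hence
\begin{equation}\label{eq:kac}
\E_{e^+}\tau_a\le 1/w-1,\qquad e\in E_a.
\end{equation}

\subsection{Sampling with Respect to Half-Spaces}
For finitely supported probability measures $\nu,\nu'$ on $\bS_n$, let $\Delta(\nu,\nu')$ be the supremum of $|\nu(H)-\nu'(H)|$ over all sets $H=\{Y\,\vert\,\ip XY>s\}$ with $X\in\bS_n$, $s\in\R$. This distance is jointly convex, and it does not increase when both measures are pushed forward by the same affine map. If both are supported in $\{\beta_1I\preceq Y\preceq\beta_2I\}$, with $\beta_1>0$, integration of the distribution functions gives
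\begin{equation}\label{eq:koksma}
\Big|\int\log\ip XY\,d(\nu-\nu')(Y)\Big|\le\Delta(\nu,\nu')\log(\beta_2/\beta_1),\qquad 0\ne X\succeq0.
\end{equation}
An \emph{$m$-sample} of $\nu$ is the uniform distribution on a list of $m$ atoms of $\nu$, with repetitions allowed. The following facts are classical.

\begin{lemma}\label{lem:sample}
Let $\nu$ be a probability measure on $\bS_n$ supported on at most $s$ points.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $m\ge1$ there is an $m$-sample $\hat\nu$ with $\Delta(\nu,\hat\nu)\le C_nm^{-1/2}$.
\item Let $\theta\in(0,1]$ and $m\ge4(d+1)\theta^{-2}\log(s+1)$. For fixed $n$ and rational data, an $m$-sample with $\Delta(\nu,\hat\nu)\le\theta$ can be found deterministically in time polynomial in $m$ and the length of the data.
\end{enumerate}
\end{lemma}
\begin{proof}
Half-spaces of $\bS_n$ have VC dimension $d+1$. By~\cite[Theorem~8.3.23]{Ver18}, the empirical measure of $m$ independent draws has expected distance at most $C\sqrt{(d+1)/m}$ from $\nu$, with $C$ absolute. This gives (a).

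By Sauer's lemma, half-spaces cut out at most $(s+1)^{d+1}$ subsets $H$ of the support. These subsets are closed under complementation, and can be listed by linear programming, adding one atom at a time. Put $z_l(H):=\mathbf 1_H(Y_l)-\nu(H)$, and choose the atoms $Y_1,Y_2,\dots$ so that $\sum_H\prod_{l\le j}(1+\frac\theta2z_l(H))$ never increases with $j$. This is possible because averaging over the next atom leaves the sum unchanged. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, every $H$ satisfies
$\frac\theta2\sum_{l\le m}z_l(H)-m\theta^2/4\le(d+1)\log(s+1)\le m\theta^2/4$. This gives (b).
\end{proof}

\section{Probabilistic Spectral Radius and Finite Horizons}\label{sec:radius}
The probabilistic spectral radius is $\rho_0=\rho_0(\cA,\cG):=\ee^\lambda$, where
\[
\lambda:=\inf_{t\ge1}\frac1t\sum_{a\in S}\xi(a)\,\E_a\log\|A^t\|\in[-\infty,\infty).
\]
By the Furstenberg--Kesten theorem~\cite{FK60}, $\frac1t\log\|A^t\|\to\lambda$ almost surely, from every initial node. Together with Fatou's lemma, this shows that the finite-horizon averages
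\[
\ell_K:=\max_{a\in S}\frac1K\E_a\log\|A^K\|
\]
satisfy $\ell_K\ge\lambda$ and $\ell_K\to\lambda$.

\subsection{Lyapunov Multi-Functions and Quadratic Certificates}
\begin{defn}[\cite{DRJ22}]
Let $\cV$ be a nonempty family of continuous, positive definite, positively homogeneous functions on $\R^n$. Functions $f_a\in\cV$, $a\in S$, form a \emph{Lyapunov multi-function} (LMF) of rate $\rho>0$ if
\[
\sum_{e\in E_a}p(e)\log f_{e^+}(A_ex)\le\log\rho+\log f_a(x),\qquad a\in S,\ x\ne0.
\]
The infimum of these rates is $\rho_{0,\cV}(\cA,\cG)$.
\end{defn}
For an LMF, any $T\ge1$ and any matrix $B$, we have
\begin{equation}\label{eq:iterate}
\E_a\log f_{a_T}(A^Tx)\le T\log\rho+\log f_a(x),\qquad\int\log|By|\,dy\ge\log\|B\|-C_n,
\end{equation}
where $dy$ is the uniform probability on the unit sphere. The first inequality follows by iteration, and the second from $|By|\ge\|B\||v^\top y|$ for a top right singular vector $v$. Together they give $\rho_0\le\rho_{0,\cV}$, as stated in~\cite[Proposition~2]{DRJ22}.

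Let $\cQ$ be the family of quadratic norms. The LMFs that we construct have a special form, in the spirit of~\cite{Fang97}, which is checked by one matrix inequality per edge and one scalar inequality per node.
\begin{defn}
A \emph{quadratic certificate} of rate $\rho$ on $\cG$ consists of matrices $Q_a\succ0$ and numbers $\chi_e>0$ such that, for all $a\in S$,
\begin{equation}\label{eq:cert}
A_e^\top Q_{e^+}A_e\preceq\chi_eQ_a\quad(e\in E_a),\qquad\sum_{e\in E_a}p(e)\log\chi_e\le2\log\rho.
\end{equation}
\end{defn}
The norms $f_a(x)=(x^\top Q_ax)^{1/2}$ then form an LMF, so $\rho_{0,\cV}(\cA,\cG)\le\rho$ whenever $\cV\supseteq\cQ$. We will use that, for $X,X'\succ0$,
\begin{equation}\label{eq:dual}
AXA^\top\preceq sX'\iff A^\top X'^{-1}A\preceq sX^{-1},
\end{equation}
since both sides say that $\|X'^{-1/2}AX^{1/2}\|^2\le s$.

\subsection{A Horizon Estimate for Invertible Matrices}
In this subsection we bound $\ell_K-\lambda$ under the hypotheses
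\begin{equation}\label{eq:H}
\|A_i\|\le1,\qquad\|A_i^{-1}\|\le\ee^L\quad(1\le i\le M),\qquad\ee^L\ge3n/w.
\end{equation}
The bound is used only in Theorem~\ref{thm:main}. We start with a rescaling argument, related to the one in~\cite{Bochi03}.

\begin{lemma}\label{lem:two}
Let $|\cdot|_0,|\cdot|_1$ be two Euclidean norms on a real space of dimension $n'$, and let $\Theta\ge1$. For all operators $T_1,\dots,T_j$,
\[
\|T_j\cdots T_1\|_0\le\Theta^{n'}\prod_{s=1}^j\Big(n'\max\{\|T_s\|_1,\|T_s\|_0/\Theta\}\Big).
\]
\end{lemma}
\begin{proof}
Take a basis that is orthonormal for $|\cdot|_0$ and orthogonal for $|\cdot|_1$, with $|\cdot|_1$-lengths $\omega_1\le\dots\le\omega_{n'}$. Let $|\cdot|_*$ be the Euclidean norm making it orthogonal with lengths $\omega'_i$, where $\omega_1'=1$ and $\omega'_{i+1}/\omega'_i=\min\{\Theta,\omega_{i+1}/\omega_i\}$. For any $i,l$, either $\omega'_i/\omega'_l\le\omega_i/\omega_l$, or $i<l$ and some ratio between them was truncated. In the latter case $\omega'_i/\omega'_l\le1/\Theta$. So the entries $T_{il}\omega'_i/\omega'_l$ of an operator $T$ in the $|\cdot|_*$-normalized basis are at most $\max\{\|T\|_1,\|T\|_0/\Theta\}$ in modulus, and $\|T\|_*$ is at most $n'$ times this number. We conclude by submultiplicativity and $|\cdot|_0\le|\cdot|_*\le\Theta^{n'}|\cdot|_0$.
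\end{proof}
We will apply the lemma to maps between copies of a space $W$, one copy for each node, each with its own two norms. To do so, take the orthogonal sum of the copies and extend the maps by zero. Then $n'=|S|\dim W$.

For $x\ne0$ define $\varphi_{t,a}(x):=\E_a\log|A^tx|$. Under~\eqref{eq:H},
\begin{equation}\label{eq:phi}
\varphi_{t,a}(x)-L\le\varphi_{t+1,a}(x)=\sum_{e\in E_a}p(e)\varphi_{t,e^+}(A_ex)\le\varphi_{t,a}(x).
\end{equation}
The next lemma passes from this averaged relation to one that holds along every path. Set $\alpha:=1/(4n)$.

\begin{lemma}\label{lem:inv}
Assume~\eqref{eq:H}. Let $K\ge1$, $0\le t\le K$, and let $\gamma$ be a path of length $j$ from $a$ to $b$. Then
\[
|\varphi_{t,b}(A_\gamma x)-\varphi_{t,a}(x)|\le2jL+C_nLw^{-3}K^{1-\alpha},\qquad x\ne0.
\]
\end{lemma}
\begin{proof}
We drop the index $t$. Put $k:=\lceil K^{1/(2n)}\rceil$, and let $W\subset(\R^n)^{\otimes k}$ be the span of the tensors $x^{\otimes k}$. Its dimension $N$ is at most $\min\{(k+1)^{n-1},n^k\}$. Put $U:=NkL$, and note that $N|S|\le\ee^{kL}$ and $N^N\le\ee^U$. The operators $T_e:=A_e^{\otimes k}|_W$ satisfy $\|T_e^{\pm1}\|\le\ee^{kL}$ in the standard norm. In the first three steps, $a$ is an arbitrary node.

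\emph{Step 1: maximal volumes.} The set $Z_a:=\{x^{\otimes k}\,\vert\,\varphi_a(x)=0\}$ is compact and spans $W$. For $r\le N$, let $V(z_1,\dots,z_r)$ be the logarithm of the $r$-dimensional volume spanned by $z_1,\dots,z_r$, and let $v_r(a)$ be its maximum over $Z_a^r$. Consider independent vectors $z_l=x_l^{\otimes k}\in Z_a$ and an edge $e\in E_a$. Put
\[
z_l':=\ee^{-k\varphi_{e^+}(A_ex_l)}T_ez_l\in Z_{e^+},\qquad s_r(e):=k\sum_{l\le r}\varphi_{e^+}(A_ex_l).
\]
By~\eqref{eq:phi} and the bound on $T_e^{-1}$,
\begin{equation}\label{eq:vol}
\sum_{e\in E_a}p(e)s_r(e)\le0,\qquad v_r(e^+)\ge V(z'_1,\dots,z'_r)\ge V(z_1,\dots,z_r)-U-s_r(e).
\end{equation}
Choosing maximizers gives $\sum_{e\in E_a}p(e)v_r(e^+)\ge v_r(a)-U$ at every node. Hence $v_r(a_s)+sU$, $s\ge0$, is a submartingale with bounded increments. Start the walk at $e^+$ and stop it at $\tau_a$. By~\eqref{eq:kac},
\begin{equation}\label{eq:vcompare}
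v_r(e^+)\le v_r(a)+U(1/w-1),\qquad e\in E_a.
\end{equation}

\emph{Step 2: greedy bases.} Choose $z_1,\dots,z_N\in Z_a$ successively, each at maximal distance $h_l$ from the span of its predecessors. This is the greedy rule for approximate Fekete points~\cite{BDSV10}. The $h_l$ are nonincreasing, and in the Gram--Schmidt basis the $l$-th coordinate of any element of $Z_a$ has modulus at most $h_l$. By the Cauchy--Binet formula and Hadamard's inequality, $r$ elements of $Z_a$ span a volume of at most $N^rh_1\cdots h_r$. Thus
\[
V(z_1,\dots,z_r)\ge v_r(a)-U,\qquad1\le r\le N.
\]
For this basis,~\eqref{eq:vol} and~\eqref{eq:vcompare} give $s_r(e)\ge-2U/w$ for all $e\in E_a$. The mean of $s_r$ is nonpositive and $p(e)\ge w$, so also $s_r(e)\le2U/w^2$. Taking differences in $r$, and using~\eqref{eq:vol} and~\eqref{eq:vcompare} once more, we get
\begin{equation}\label{eq:greedy}
|k\varphi_{e^+}(A_ex_l)|\le4U/w^2,\qquad V(z'_1,\dots,z'_N)\ge v_N(e^+)-4U/w^2.
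\end{equation}

\emph{Step 3: products.} By Cramer's rule, elements of $Z_a$ have coordinates of modulus at most $\ee^U$ in the greedy basis at $a$. Likewise, elements of $Z_{e^+}$ have coordinates of modulus at most $\ee^{4U/w^2}$ in the basis $(z'_l)$. With~\eqref{eq:greedy}, the matrices of $T_e$ and $T_e^{-1}$ in the greedy bases at $a$ and $e^+$ therefore have entries of modulus at most $\ee^{8U/w^2}$. Let $|\cdot|_0$ make each greedy basis orthonormal, and let $|\cdot|_1$ be the standard norm. Then $\|T_e^{\pm1}\|_0\le\Theta:=\ee^{9U/w^2}$. For the product $T_\gamma$ along $\gamma$, Lemma~\ref{lem:two} gives
\[
\|T_\gamma^{\pm1}\|_0\le\Theta^{N|S|}\ee^{2jkL}.
\]

\emph{Step 4: conclusion.} Now $a,b$ are the endpoints of $\gamma$. Scale $x$ so that $\varphi_a(x)=0$, and put $y:=A_\gamma x$. Expand $y^{\otimes k}=\sum_l\beta_lu_l^{\otimes k}$ in the greedy basis at $b$, so that $\varphi_b(u_l)=0$. By Step~3,
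\[
\sum_l|\beta_l|\le N\ee^U\Theta^{N|S|}\ee^{2jkL}\le\exp\big(2jkL+11N^2kLw^{-3}\big).
\]
Apply Lemma~\ref{lem:sample}(a) and~\eqref{eq:koksma} to the law of $(A^t)^\top A^t$ for the walk started at $b$. We obtain matrices $B_1,\dots,B_k$ such that
\[
\Big|\frac1k\sum_{s=1}^k\log|B_su|-\varphi_b(u)\Big|\le\zeta:=C_nKLk^{-1/2},\qquad u\ne0.
\]
The operator $B:=B_1\otimes\dots\otimes B_k$ satisfies $|Bu^{\otimes k}|=\prod_s|B_su|$. Applying it to the expansion of $y^{\otimes k}$ yields $\ee^{k(\varphi_b(y)-\zeta)}\le\ee^{k\zeta}\sum_l|\beta_l|$. Therefore
\[
\varphi_b(y)\le2jL+11N^2Lw^{-3}+2\zeta.
\]
Since $N^2\le C_nK^{1-1/n}$ and $\zeta\le C_nLK^{1-\alpha}$, this is one of the two required inequalities. The other follows in the same way from the bound on $T_\gamma^{-1}$, with $a$ and $b$ exchanged.
\end{proof}

\begin{prop}\label{prop:horizon}
Under~\eqref{eq:H}, we have $0\le\ell_K-\lambda\le C_nL^2w^{-3}K^{-1/(16n)}$ for all $K\ge1$.
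\end{prop}
\begin{proof}
We first compare $\ell_{K/2}$ with $\ell_K$ for even $K$. Note that $-L\le\ell_K\le0$.

The martingale $\varphi_{K-s,a_s}(A^sx)$, $0\le s\le K$, goes from $\varphi_{K,a}(x)\le K\ell_K+\log|x|$ to $\log|A^Kx|$. Cut the time interval into at most $2K^\alpha$ blocks of length at most $\lceil K^{1-\alpha}\rceil$. By Lemma~\ref{lem:inv} and~\eqref{eq:phi}, the increment over a block has modulus at most $C_nLw^{-3}K^{1-\alpha}$. Hoeffding's lemma, applied to each block, gives for $q>0$
\[
\E_a|A^Kx|^q\le\exp(qK\ell_K+q^2\Gamma^2)|x|^q,\qquad\Gamma:=C_nLw^{-3}K^{1-\alpha/2}\ge1.
\]
Take $q:=1/\Gamma\le1$ and $r:=\exp(q\ell_K+1/K)$, so that $\E_a|A^Kx|^q\le r^K|x|^q$. The functions
\[
g_a(x):=\sum_{t=0}^{K-1}r^{-t}\,\E_a|A^tx|^q
\]
are continuous, positive definite and homogeneous of degree $q$. They satisfy $\sum_{e\in E_a}p(e)g_{e^+}(A_ex)\le rg_a(x)$.

At each node choose $x_1,\dots,x_n\in\{g_a=1\}$ with maximal $|\det(x_1,\dots,x_n)|$, and let $|\cdot|_1$ make this basis orthonormal. Cramer's rule gives $|x|_1^q\le\sqrt n\,g_a(x)$. Viewing $A^j$ as a map from the copy of $\R^n$ at $a$ to the copy at $a_j$, we obtain
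\[
\E_a\|A^j\|_1^q\le\sqrt n\sum_{i=1}^n\E_ag_{a_j}(A^jx_i)\le n^{3/2}r^j.
\]
Moreover $\ee^{-qjL}\le r^j$, $\,n^{3/2}+1\le\ee^{2L}$, and $n':=n|S|\le\ee^L$. By Jensen's inequality, for $1\le j\le K$,
\[
\E_a\log\big(n'\max\{\|A^j\|_1,\ee^{-jL}\}\big)\le L+\Gamma(2L+j\log r)\le j\ell_K+4L\Gamma.
\]
Split $A^{K/2}$ into $\lfloor K/(2j)\rfloor$ blocks of length $j$ and a remainder of standard norm at most one. Lemma~\ref{lem:two}, with $|\cdot|_0$ standard and $\Theta=\ee^{jL}$, gives
\[
\tfrac K2\ell_{K/2}\le n'jL+\lfloor K/(2j)\rfloor(j\ell_K+4L\Gamma)\le\tfrac K2\ell_K+(n'+1)jL+2KL\Gamma/j.
\]
With $j=\lceil K^{1-\alpha/4}\rceil$, this becomes $\ell_{K/2}-\ell_K\le C_nL^2w^{-3}K^{-\alpha/4}$. For arbitrary $K$, sum this inequality over the horizons $2K,4K,8K,\dots$ and use $\ell_{2^sK}\to\lambda$.
\end{proof}

\section{Approximation of the Probabilistic Spectral Radius: Small Lifts}\label{sec:lifts}
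\subsection{Step Lifts and Covering Lifts}
The $K$-step lift $(\cA^K,\cG^K)$ is the system observed every $K$ steps. It has the nodes of $\cG$, its edges are labeled by the words of length $K$ that can be read between two nodes, and its matrices are the corresponding products. By~\cite[Theorem~1]{DRJ22}, for every nonempty $\cV$,
\[
\lim_{K\to\infty}\rho_{0,\cV}(\cA^K,\cG^K)^{1/K}=\rho_0(\cA,\cG).
\]
The proof there rests on the bound $\frac1K\log\rho_{0,\cV}(\cA^K,\cG^K)\le\ell_K+O(1/K)$. We look for a comparable bound on a lift that keeps the matrices and the time scale, and only adds a finite memory.

\begin{defn}[Covering Lift]
A strongly connected stochastic graph $\cH$ is a \emph{covering lift} of $\cG$ if there is a map $\pi$ from its nodes to $S$ such that, for each node $u$, the map $(u,v,i)\mapsto(\pi(u),\pi(v),i)$ is a weight-preserving bijection from the edges leaving $u$ onto $E_{\pi(u)}$.
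\end{defn}
The labels read from $u$ have the same law as those read from $\pi(u)$. Hence
\begin{equation}\label{eq:cover}
\rho_0(\cA,\cG)=\rho_0(\cA,\cH)\le\rho_{0,\cV}(\cA,\cH).
\end{equation}
A covering lift with $N$ nodes has at most $N|E|$ edges.

\begin{example}
The path lift $\cG_R$ of~\cite{DRJ22} has the paths of length $R$ as nodes. Each path $(e_1,\dots,e_{R+1})$ gives an edge from $(e_1,\dots,e_R)$ to $(e_2,\dots,e_{R+1})$, with the label and weight of $e_{R+1}$. This is a covering lift, with $\pi$ sending a path to its last node.
\end{example}

\subsection{The Ellipsoid Lift}
For the growth of future products, the past product $B$ matters only through the ellipsoid represented by $X=BB^\top$. We replace $X$ by a larger matrix from a finite list. A uniform grid would be too large, since $X$ can be exponentially ill-conditioned. The next lemma shows that a short list suffices if the enlargement only has to be small as seen by $m$ test matrices.

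\begin{lemma}[Rounding]\label{lem:round}
Let $\delta\in(0,1/2]$, $D:=\log(2/\delta)$, $\eps\in(0,1]$, and let $\delta I\preceq Y_j\preceq2I$ for $1\le j\le m$. There is a set $\cN$ of at most $C_n(mD)^n\eps^{-d}$ positive definite matrices such that every $X\succeq0$ with $\tr X=1$ has a \emph{rounding} $X'\in\cN$, meaning that
\begin{equation}\label{eq:round}
X\preceq X',\qquad\ip{X'}{Y_j}\le(1+\eps)\ip X{Y_j}\quad(1\le j\le m).
\end{equation}
For fixed $n$ and rational data, $\cN$ is rational and can be listed in time polynomial in $1/\eps$ and the length of the data.
\end{lemma}
\begin{proof}
We first define $\cN$. Consider all sums $G$ of $n$ matrices of the form $Y_j/r$, where $r$ is a power of two in $(\delta/2,2]$. There are at most $C_n(mD)^n$ of them. For each one, fix $P$ with $G\preceq P^\top P\preceq4G$. Such a $P$ is obtained from a triangular factorization $G=F^\top\Omega F$, with $\Omega$ diagonal, by rounding the diagonal of $\Omega^{1/2}$ up to powers of two. It is rational if $G$ is. Put $h:=\eps/(2n^3)$. Let $\cN$ consist of the matrices $P^{-1}ZP^{-\top}$, where $Z\succ0$ has entries in $h\mathbb Z\cap[-9n,9n]$. The claims on size and running time follow.

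Given $X$, let $r_j$ be the power of two with $r_j\le\ip X{Y_j}<2r_j$. It lies in $(\delta/2,2]$. Consider the ellipsoids $\cE_j:=\{v\,\vert\,vv^\top\preceq Y_j/r_j\}$. Choose $v_1,\dots,v_n$ in their union with maximal $|\det(v_1,\dots,v_n)|$, say $v_i\in\cE_{j_i}$. Then $G:=\sum_iY_{j_i}/r_{j_i}$ is on our list, and $\ip XG\le2n$. By Cramer's rule, every $v\in\cE_j$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Hence $(x^\top v)^2\le n\sum_i(x^\top v_i)^2\le n\,x^\top Gx$ for all $x$. Maximizing over $v\in\cE_j$ gives
\begin{equation}\label{eq:dominate}
Y_j\preceq nr_jG,\qquad1\le j\le m.
\end{equation}
The matrix $\tilde X:=PXP^\top\succeq0$ has trace at most $8n$. Round its entries to the nearest multiples of $h$ and add $nhI$. The result $Z$ satisfies $\tilde X\prec Z\preceq\tilde X+2nhI$. Thus $X':=P^{-1}ZP^{-\top}$ belongs to $\cN$, and $X\preceq X'\preceq X+2nhG^{-1}$. By~\eqref{eq:dominate}, $\ip{G^{-1}}{Y_j}\le n^2r_j$. So $\ip{X'-X}{Y_j}\le\eps r_j\le\eps\ip X{Y_j}$.
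\end{proof}

The test matrices will be samples of regularized Gramians of future products. We compute them backwards in time and resample at every step, as in the merge-and-reduce method~\cite{Mat95}. All growth rates scale linearly with $\cA$, so we may assume $\|A_i\|\le1$.

\begin{defn}[The Ellipsoid Lift]\label{def:lift}
Assume $\|A_i\|\le1$ for all $i$. Fix an integer $K\ge1$, $\eps\in(0,1]$ and $\eta\in(0,1/2]$. Put
\[
\delta:=\eta^2/K,\qquad D:=\log(2/\delta),\qquad\theta:=\eps/D,\qquad\Psi_e(Y):=A_e^\top YA_e+\delta I.
\]
\begin{enumerate}[leftmargin=*]
\item \emph{Samples.} Let $\hat\nu_{0,a}$ be the point mass at $I$. For $1\le t\le K$, put $\tilde\nu_{t,a}:=\sum_{e\in E_a}p(e)(\Psi_e)_*\hat\nu_{t-1,e^+}$. Let $\hat\nu_{t,a}$ be an $m$-sample of it with $\Delta(\tilde\nu_{t,a},\hat\nu_{t,a})\le\theta$, where $m=\lceil C_n\theta^{-2}\rceil$ is given by Lemma~\ref{lem:sample}(a). All atoms satisfy $\delta I\preceq Y\preceq(1+t\delta)I\preceq2I$.
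\item \emph{Nodes.} For $1\le t<K$, let $\cN_{t,a}$ be the set of Lemma~\ref{lem:round} for the atoms of $\hat\nu_{t,a}$. Let $\cN_{K,a}:=\{I\}$. The nodes are the triples $(t,a,X)$ with $1\le t\le K$, $a\in S$ and $X\in\cN_{t,a}$.
\item \emph{Edges.} Each $e\in E_a$ gives one edge leaving $(t,a,X)$, with the label and weight of $e$. If $t=1$, it ends at $(K,e^+,I)$. If $t\ge2$, it ends at $(t-1,e^+,X')$, where $X'\in\cN_{t-1,e^+}$ is a rounding of $A_eXA_e^\top/\tr(A_eXA_e^\top)$, or is arbitrary if $A_e=0$.
\end{enumerate}
The \emph{ellipsoid lift} $\cH(K,\eps,\eta)$ is any strongly connected component of this graph that no edge leaves. It is a covering lift, with $\pi(t,a,X)=a$.
\end{defn}

\begin{thm}[Properties of the Ellipsoid Lift]\label{thm:lift}
Let $\cG$ be strongly connected and let $\|A_i\|\le1$ for all $i$, singular matrices being allowed. The lift $\cH(K,\eps,\eta)$ has at most
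\begin{equation}\label{eq:size}
C_n|S|\,K\,\big(\log(2K/\eta^2)\big)^{3n}\,\eps^{-2n-d}
\end{equation}
nodes, and it carries a quadratic certificate whose rate satisfies
\begin{equation}\label{eq:bound}
\lambda\le\log\rho\le\max_{a\in S}\frac1K\E_a\log\big(\|A^K\|+\eta\big)+\frac{\log n}{2K}+\frac32\eps.
\end{equation}
In particular, $\cH_K:=\cH(K,1/K,2^{-K^2})$ has at most $C_n|S|K^{5n^2}$ nodes, and $\rho_{0,\cQ}(\cA,\cH_K)\to\rho_0(\cA,\cG)$.
\end{thm}
\begin{proof}
The count~\eqref{eq:size} follows from Lemma~\ref{lem:round} and $m\le C_n(D/\eps)^2$. Define
\[
\psi_{t,a}(X):=\int\log\ip XY\,d\hat\nu_{t,a}(Y),\qquad\mu:=\frac1K\max_{b\in S}\psi_{K,b}(I).
\]
To the node $u=(t,a,X)$, and to its outgoing edge above $e\in E_a$, attach
\begin{align*}
Q_u&:=\exp\big(\psi_{t,a}(X)-t\mu\big)X^{-1},\\
\log\chi_{u,e}&:=\int\log\ip X{\Psi_e(Y)}\,d\hat\nu_{t-1,e^+}(Y)-\psi_{t,a}(X)+\mu+\eps.
\end{align*}

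We check the matrix inequality in~\eqref{eq:cert}. It is trivial if $A_e=0$. Otherwise let $v$ be the end of the edge, and put $b:=e^+$, $X_e:=A_eXA_e^\top$ and $s:=\tr X_e>0$. We claim that
\begin{equation}\label{eq:edge}
A_e^\top Q_vA_e\preceq\exp\big(\psi_{t-1,b}(X_e)+\eps-(t-1)\mu\big)X^{-1}.
\end{equation}
If $t\ge2$, then $v=(t-1,b,X')$, and~\eqref{eq:round} gives
\[
X_e\preceq sX',\qquad\log s+\psi_{t-1,b}(X')\le\psi_{t-1,b}(X_e)+\eps.
\]
Now~\eqref{eq:edge} follows from~\eqref{eq:dual}. If $t=1$, then $v=(K,b,I)$, and $Q_v\preceq I$ by the choice of $\mu$. Moreover $X_e\preceq sI$ and $\log s=\psi_{0,b}(X_e)$, so~\eqref{eq:edge} again follows from~\eqref{eq:dual}. Since $\ip{X_e}Y\le\ip X{\Psi_e(Y)}$, the right side of~\eqref{eq:edge} is at most $\chi_{u,e}Q_u$, as required.

For the scalar inequality,~\eqref{eq:koksma} gives
\[
\sum_{e\in E_a}p(e)\log\chi_{u,e}=\int\log\ip XY\,d(\tilde\nu_{t,a}-\hat\nu_{t,a})(Y)+\mu+\eps\le\mu+2\eps.
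\]
We thus have a certificate with $\log\rho=\mu/2+\eps$, and $\lambda\le\log\rho$ by~\eqref{eq:cover}.

It remains to estimate $\mu$. Let $\nu_{t,a}$ be defined by the same recursion as $\hat\nu_{t,a}$, but without sampling. The maps $\Psi_e$ are affine, so $\Delta(\nu_{t,a},\hat\nu_{t,a})\le t\theta$ by induction. The measure $\nu_{K,b}$ is the law of $Y=\Psi_{e_1}\circ\dots\circ\Psi_{e_K}(I)$ for a random path $(e_1,\dots,e_K)$ starting at $b$, and
\[
\delta I\preceq Y\preceq(A^K)^\top A^K+\eta^2I\preceq2I.
\]
In particular $\tr Y\le n(\|A^K\|+\eta)^2$. By~\eqref{eq:koksma},
\[
\psi_{K,b}(I)\le2\,\E_b\log(\|A^K\|+\eta)+\log n+K\eps,
\]
which proves~\eqref{eq:bound}.

For $\cH_K$ we have $D\le3K^2$, so the power of $K$ in~\eqref{eq:size} is at most $1+8n+d\le5n^2$. Finally, $\frac1K\log(\|A^K\|+2^{-K^2})$ is bounded above and converges to $\lambda$ almost surely, also when $\lambda=-\infty$. Fatou's lemma and~\eqref{eq:bound} give the limit.
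\end{proof}

For invertible matrices the truncation is harmless, and Proposition~\ref{prop:horizon} tells us which $K$ to take.

\begin{thm}[Lifts of Polynomial Size]\label{thm:main}
Let $\cG$ be strongly connected and let $A_1,\dots,A_M\in\R^{n\times n}$ be invertible. Put $\kappa:=\max_i\|A_i\|\cdot\max_i\|A_i^{-1}\|$ and $L:=\lceil\log(3n\kappa/w)\rceil$. For every $\eps\in(0,1]$ there is a covering lift $\cH$ of $\cG$ with at most
\[
C_n\Big(\frac L{w\eps}\Big)^{200n^2}
\]
nodes, carrying a quadratic certificate whose rate $\rho$ satisfies
\[
\rho_0(\cA,\cG)\le\rho_{0,\cQ}(\cA,\cH)\le\rho\le\ee^\eps\rho_0(\cA,\cG).
\]
For fixed $n$ and rational $\cA$, $p$, $\eps$, such a lift and a rational certificate can be computed deterministically in time polynomial in the binary length of the input, $1/\eps$ and $1/w$.
\end{thm}
\begin{proof}
Divide all matrices by $n$ times the largest modulus of their entries. This number lies between $\max_i\|A_i\|$ and $n\max_i\|A_i\|$, so~\eqref{eq:H} holds afterwards. Put $\Lambda:=L/(w\eps)\ge1$. By Proposition~\ref{prop:horizon}, the choice $K:=\lceil(C_nL^2w^{-3}\eps^{-1})^{16n}\rceil$, with a large enough constant, ensures
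\[
\ell_K+\frac{\log(2\sqrt n)}K\le\lambda+\frac\eps4,\qquad K\le C_n\Lambda^{48n}.
\]
Take $\eta:=3^{-KL}$ and $\cH:=\cH(K,\eps/8,\eta)$. Every product of length $K$ has norm at least $\ee^{-KL}\ge\eta$. Hence $\|A^K\|+\eta\le2\|A^K\|$, and~\eqref{eq:bound} gives $\log\rho\le\lambda+\eps/2$. Since $D\le4KL$, the number of nodes is at most
\[
C_n|S|K^{3n+1}L^{3n}\eps^{-2n-d}\le C_n\Lambda^{48n(3n+1)+2n+d}\le C_n\Lambda^{170n^2}.
\]

We turn to the algorithm. It suffices to use an integer upper bound for $L$ and a rational lower bound for $\theta$, each correct within a factor $C_n$. The number $L$ is polynomially bounded in the input length and $1/w$. Each $\tilde\nu_{t,a}$ has at most $|E|m$ atoms, so Lemma~\ref{lem:sample}(b) applies with $m=\lceil C_n\theta^{-2}\log(2|E|/\theta)\rceil$. This larger $m$ multiplies the node count by at most $C_n\Lambda^n$, which keeps it within the stated bound.

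Each atom is obtained from $I$ by at most $K$ maps $\Psi_e$, and so has polynomial binary length. The sets $\cN_{t,a}$ are listed by Lemma~\ref{lem:round}. The end of each edge is found by testing~\eqref{eq:round} on the relevant list, in rational arithmetic. A component that no edge leaves is then found by graph search.

The only quantities that may be irrational are the scalar factors in the $Q_u$, the $\chi_{u,e}$, and $\rho$. Their logarithms have polynomial magnitude and can be evaluated to any inverse polynomial precision in polynomial time. Replace each scalar factor by a rational number within a factor $\ee^{\pm\eps/16}$. Replace $\chi_{u,e}$ by a rational number between $\ee^{\eps/8}\chi_{u,e}$ and $\ee^{\eps/4}\chi_{u,e}$, and $\rho$ by one between $\ee^{\eps/4}\rho$ and $\ee^{\eps/2}\rho$. Then~\eqref{eq:cert} still holds, and the new rate is at most $\ee^\eps\rho_0$.
\end{proof}

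\begin{rmk}
If an invertible system has stability margin $\beta\in(0,1]$, in the sense that $\rho_0\le\ee^{-\beta}$, the choice $\eps=\beta/2$ gives a proof of almost sure stability of size polynomial in $1/\beta$.

Invertibility cannot simply be dropped. For integer matrices and independent uniform switching, $\rho_0=0$ if some product vanishes, and $\rho_0\ge1$ otherwise. These two cases cannot be distinguished algorithmically, already for $n=3$~\cite{Pat70}. On a given graph with rational weights, however, the solvability of~\eqref{eq:cert} with $\rho<1$ is decidable by real quantifier elimination. So in the first case there is no computable bound on the size of the smallest lift with such a certificate, although one exists by Theorem~\ref{thm:lift}.
\end{rmk}

\subsection{The Path Lift}
By~\cite[Theorem~2]{DRJ22}, the numbers $\rho_{0,\cV}(\cA,\cG_R)$ are nonincreasing upper bounds for $\rho_0$. For quadratic norms we can identify their limit. We average metrics along the path by a barycenter, an idea due to Bochi and Navas~\cite{BN11}, see also~\cite{Kaw23}.

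\begin{prop}\label{prop:path}
For strongly connected $\cG$, arbitrary matrices and $R\ge1$, we have $\log\rho_{0,\cQ}(\cA,\cG_R)\le\ell_{R+1}$. Consequently $\rho_{0,\cQ}(\cA,\cG_R)\to\rho_0(\cA,\cG)$.
\end{prop}
\begin{proof}
Put $K:=R+1$. By~\cite{ALM04} there is a geometric mean $\mathfrak g$ of $K$ positive definite matrices that is symmetric in its arguments, monotone and homogeneous of degree $1/K$ in each of them, and commutes with $Z\mapsto BZB^\top$ for invertible $B$. Hence, if $AZ_jA^\top\prec Z_j'$ for all $j$, then
\[
A\,\mathfrak g(Z_0,\dots,Z_R)A^\top\preceq\mathfrak g(Z'_0,\dots,Z'_R).
\]
This holds for singular $A$ too, because the strict inequalities persist for nearby invertible matrices.

Fix $\delta>0$. For a node $u$ of $\cG_R$ and $0\le j\le R$, let $Z_j(u)$ be obtained from $I$ by applying the maps $Z\mapsto A_eZA_e^\top+\delta I$ along the last $j$ edges of $u$, in order. Put $X_u:=\mathfrak g(Z_0(u),\dots,Z_R(u))$. Consider an edge from $u$ to $v$, given by a path $\gamma$ of length $K$ with last edge $e$. Then
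\[
A_eZ_j(u)A_e^\top\prec Z_{j+1}(v)\quad(j<R),\qquad A_eZ_R(u)A_e^\top\prec\beta_\gamma Z_0(v),
\]
where $\beta_\gamma:=\|A_eZ_R(u)A_e^\top\|+\delta$. Therefore $A_eX_uA_e^\top\preceq\beta_\gamma^{1/K}X_v$.

Define $2\log\rho$ as the stationary mean of $\frac1K\log\beta_\gamma$. The Poisson equation of the irreducible chain on $\cG_R$ provides a function $h$ such that $\log\chi_\gamma:=\frac1K\log\beta_\gamma+h(v)-h(u)$ has conditional mean $2\log\rho$ at every node $u$. By~\eqref{eq:dual}, the matrices $Q_u:=\ee^{h(u)}X_u^{-1}$ and the numbers $\chi_\gamma$ satisfy~\eqref{eq:cert}. As $\delta\to0$ we have $\beta_\gamma\to\|A_\gamma\|^2$, and so $\log\rho\to\frac1K\sum_a\xi(a)\E_a\log\|A^K\|\le\ell_K$.
\end{proof}

\section{An Example: Lower Bounds on the Size}\label{sec:example}
Let $\cG$ have one node and $M=2^{n-1}$ equally likely loops with distinct labels, and let
\[
\cA:=\big\{\diag(2^{s_1},\dots,2^{s_{n-1}},1)\;\vert\;s\in\{-1,1\}^{n-1}\big\}.
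\]
By the law of large numbers, $\rho_0(\cA,\cG)=1$.

\begin{thm}[Lower Bounds]\label{thm:lower}
For this system, let $\cV$ be any nonempty family of norms. For all $K,R\ge1$ and every covering lift $\cH$ with $N$ nodes,
\[
\frac1K\log\rho_{0,\cV}(\cA^K,\cG^K)\ge\frac{c_n}{\sqrt K},\qquad\log\rho_{0,\cV}(\cA,\cG_R)\ge\frac{c_n}{\sqrt R},\qquad\log\rho_{0,\cV}(\cA,\cH)\ge\frac{c_n}{N^{2/(n-1)}}.
\]
\end{thm}
\begin{proof}
Let $(f_u)$ be an LMF of rate $\rho$ on one of these lifts. By John's theorem and the Cholesky factorization, $|P_ux|\le f_u(x)\le\sqrt n\,|P_ux|$ for an upper triangular matrix $P_u$ with positive diagonal entries $2^{h_i(u)}$. Take a stationary path $u_0,\dots,u_T$ in the lift, with product $B=\diag(2^{\Sigma_1},\dots,2^{\Sigma_n})$, where $\Sigma_n=0$. Applying~\eqref{eq:iterate} with $x=P_{u_0}^{-1}y$, and reading the diagonal of a triangular matrix, we get
\[
T\log\rho\ge\E\log\|P_{u_T}BP_{u_0}^{-1}\|-C_n\ge(\log2)\,\E\max_iV_i-C_n,\qquad V_i:=\Sigma_i+h_i(u_T)-h_i(u_0).
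\]
Each $V_i$ has mean zero, and $\max_iV_i-\frac1n\sum_iV_i\ge\frac1n\max_{i<n}|V_i-V_n|$. So there are functions $g_i$ and a constant $b\ge1$, the latter depending only on $n$, such that
\begin{equation}\label{eq:low}
2nT\log\rho\ge\E\max_{i<n}\big|\Sigma_i+g_i(u_0,u_T)\big|-b.
\end{equation}
A sum $\Sigma$ of $t$ independent uniform signs satisfies $\E|\Sigma+s|\ge\E|\Sigma|\ge\sqrt t/2$ for all $s\in\R$, by symmetry and Khintchine's inequality. Put $J:=\lceil16b^2\rceil$.

For the step lift take $T=J$. There is one node, and $\Sigma_1$ is a sum of $JK$ signs. The right side of~\eqref{eq:low} is thus at least $2b\sqrt K-b\ge\sqrt K$.

For the path lift take $T=(J+1)R$. The first $JR$ labels are independent of the pair formed by $u_0$ and the last $R$ labels, and these last labels determine $u_T$. Conditioning on this pair, the right side of~\eqref{eq:low} is at least $\sqrt R$.

For $\cH$, condition on $u_0$. Then $\Sigma_1,\dots,\Sigma_{n-1}$ are independent sums of $T$ signs. The maximum in~\eqref{eq:low} is at most $4b$ only if their vector lies in one of $N$ cubes of side $8b$. This has probability at most $N(C_n/\sqrt T)^{n-1}$, which is at most $1/2$ for some integer $T\le C_nN^{2/(n-1)}$. For this $T$, the right side of~\eqref{eq:low} is at least $b\ge1$.

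In each case, dividing by $2nT$ and taking the infimum over $\rho$ gives the claim.
\end{proof}

For small $\eps$, the numbers of edges needed to certify the rate $\ee^\eps$ for this system with quadratic norms thus compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Step lift or path lift & at least $\exp(c_n\eps^{-2})$\\ \hline
Ellipsoid lift & at most $C_n\eps^{-200n^2}$\\ \hline
Any covering lift & at least $c_n\eps^{-(n-1)/2}$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}
For invertible matrices of fixed dimension, driven by a strongly connected stochastic graph, the probabilistic spectral radius can be approximated by quadratic certificates on lifts of size polynomial in the inverse accuracy. Step and path lifts may need exponential size for the same task. Unlike the qualitative theorem of~\cite{DRJ22}, which allows any family of functions, our construction requires the family to contain the quadratic norms. The exponent $200n^2$ is not optimized, and the construction as it stands is not a practical method. We do not know whether the optimal exponent is linear or quadratic in $n$, or lies in between. It would also be useful to generate only the ellipsoids that a given system actually visits.

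\begin{thebibliography}{99}
\bibitem{AJPR14} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~52, 2014.
\bibitem{ALM04} T.~Ando, C.-K. Li, and R.~Mathias, ``Geometric means,'' \emph{Linear Algebra Appl.}, vol.~385, 2004.
\bibitem{AEV23} A.~Avila, A.~Eskin, and M.~Viana, ``Continuity of the Lyapunov exponents of random matrix products,'' arXiv:2305.06009.
\bibitem{BD17} A.~Baraviera and P.~Duarte, ``Approximating Lyapunov exponents and stationary measures,'' arXiv:1704.01354.
\bibitem{Bar26} P.~G. Barrientos, ``Pointwise H\"older continuity of Lyapunov exponents of random matrix products,'' arXiv:2610.12698.
\bibitem{Bochi03} J.~Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra Appl.}, vol.~368, 2003.
\bibitem{BN11} J.~Bochi and A.~Navas, ``A geometric path from zero Lyapunov exponents to rotation cocycles,'' arXiv:1112.0397.
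\bibitem{BDSV10} L.~Bos, S.~De~Marchi, A.~Sommariva, and M.~Vianello, ``Computing multivariate Fekete and Leja points by numerical linear algebra,'' \emph{SIAM J. Numer. Anal.}, vol.~48, 2010.
\bibitem{DRJ22} M.~Della~Rossa and R.~M. Jungers, ``Almost sure stability of stochastic switched systems: Graph lifts-based approach,'' arXiv:2208.12022.
\bibitem{Fang97} Y.~Fang, ``A new general sufficient condition for almost sure stability of jump linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.
\bibitem{FK60} H.~Furstenberg and H.~Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{GKM10} P.~Gopalan, A.~Klivans, and R.~Meka, ``Polynomial-time approximation schemes for knapsack and related counting problems using branching programs,'' arXiv:1008.3187.
\bibitem{Kaw23} C.~Kawan, ``A convex optimization approach to the Lyapunov exponents,'' arXiv:2307.05400.
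\bibitem{LV26} Y.~Liu and M.~Viana, ``Regularity of Lyapunov exponents at one-point Lyapunov spectra: the semisimple case,'' arXiv:2605.16718.
\bibitem{MV14} E.~C. Malheiro and M.~Viana, ``Lyapunov exponents of linear cocycles over Markov shifts,'' arXiv:1410.1411.
\bibitem{Mat95} J.~Matou\v{s}ek, ``Approximations and optimal geometric divide-and-conquer,'' \emph{J. Comput. System Sci.}, vol.~50, 1995.
\bibitem{NJ26} L.~Ninite and R.~M. Jungers, ``Iterative graph lifting for automatic design of path-complete stability certificates,'' arXiv:2607.00637.
\bibitem{Pat70} M.~S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Stud. Appl. Math.}, vol.~49, 1970.
\bibitem{PEDJ16} M.~Philippe, R.~Essick, G.~E. Dullerud, and R.~M. Jungers, ``Stability of discrete-time switching systems with constrained switching sequences,'' \emph{Automatica}, vol.~72, 2016.
\bibitem{Pol10} M.~Pollicott, ``Maximal Lyapunov exponents for random matrix products,'' \emph{Invent. Math.}, vol.~181, 2010.
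\bibitem{PJ13} V.~Y. Protasov and R.~M. Jungers, ``Lower and upper bounds for the largest Lyapunov exponent of matrices,'' \emph{Linear Algebra Appl.}, vol.~438, 2013.
\bibitem{SVV10} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda, ``A deterministic polynomial-time approximation scheme for counting knapsack solutions,'' arXiv:1008.1687.
\bibitem{SFR21} D.~Sutter, O.~Fawzi, and R.~Renner, ``Bounds on Lyapunov exponents via entropy accumulation,'' \emph{IEEE Trans. Inform. Theory}, vol.~67, 2021.
\bibitem{TB97} J.~N. Tsitsiklis and V.~D. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate,'' \emph{Math. Control Signals Systems}, vol.~10, 1997.
\bibitem{Ver18} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
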